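# Limits of Small-Block Convex Formulations for Learning Shared Structures from Multiple Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

The iASO formulation of Chen, Tang, Liu and Ye (2009) couples $m$ linear predictors on $\mathbb R^d$ through a shared $h$-dimensional subspace. Its convex relaxation uses semidefinite blocks of order $d+1$. We ask how small the blocks can be in any data-independent conic relaxation of the iASO regularizer.

Fix the ratio $\eta$ of the two regularization parameters. We first show that polynomially many blocks of order $\lceil 4h/(\eta\varepsilon)\rceil+2$ reproduce the known relaxation within a factor $1+\varepsilon$. Our main result is a lower bound with a sharp constant. Suppose that $\min(d,m)/h\to\infty$ and that a relaxation uses $N$ blocks of order $b$, where $b\log(2Nb)=o(h^{1/5})$. Then, on random hinge-loss instances, its optimal value falls short of the known relaxation by a factor of at least $1+1/\eta-o(1)$. Independent support vector machines never lose more than $1+1/\eta$. The proof rests on an invariance principle that applies to projections of convex sets with small blocks. The exact exponent of $h$ in the block order, between $1/5$ and $1$, remains open.

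## 1. Introduction

A common way to transfer information between learning tasks is to require that their predictors lie near a common low-dimensional subspace (Ando & Zhang, 2005; Argyriou et al., 2008). Chen et al. (2009) add a ridge term to this model and call the result iASO. They derive a convex relaxation and write it as a semidefinite program (SDP). Its blocks grow with the data dimension, so they set the SDP aside in favor of an alternating algorithm. Essentially the same regularizer arises in clustered multi-task learning (Jacob et al., 2008; Zhou et al., 2011) and as the spectral box-norm (McDonald et al., 2016). It is natural to ask whether small blocks, or a quadratic program of the kind used for support vector machines (SVMs), could give a comparable relaxation.

The size of conic formulations has been studied through factorizations of slack matrices (Yannakakis, 1991; Gouveia et al., 2013). Lower bounds with sharp constants are known for linear relaxations of constraint satisfaction problems (Chan et al., 2016; Kothari et al., 2017). Closest to our question, Fawzi (2021) and Song and Parrilo (2021) study the unit-trace positive semidefinite (PSD) matrices. They show that a polynomial-size outer approximation with blocks of constant order has Gaussian width within a polylogarithmic factor of that of the Euclidean ball. A bound with such a loss is uninformative for iASO. The ridge term keeps the regularizer within the constant factor $1+1/\eta$ of a squared Euclidean norm, and the Euclidean ball has small linear approximations (Ben-Tal & Nemirovski, 2001). For $\eta=1$, about the best value in the experiments of Chen et al., the whole question concerns a factor of two.

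In this paper, we show that the required block order is governed by $h$. In Section 3, we construct a $(1+\varepsilon)$-approximation of the known relaxation whose block order is about $4h/(\eta\varepsilon)$, regardless of $d$ and $m$. In Section 4, we consider convex sets that contain all matrices of rank at most $h$ in the Frobenius unit ball. If such a set is described by $N$ blocks of order $b$, with $b\log(2Nb)\ll h^{1/5}$, then it has almost the full Gaussian width of the ball. In Section 5, we deduce that these relaxations give no better worst-case guarantee than independent SVMs, for fixed $\eta$ and $\min(d,m)\gg h$.

The proof uses Lindeberg's replacement method, as do the invariance principles for polynomials (Mossel et al., 2010), polytopes (Harsha et al., 2012) and positive spectrahedra (Arunachalam & Yao, 2021). The last two treat sets given directly by constraints. Auxiliary variables force us to work with arbitrary bounded PSD-valued functions. The truncated Hermite expansion that we use is in the spirit of pseudo-calibration (Barak et al., 2019).

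**Notations** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

## 2. Multi-Task Learning and Conic Formulations

Task $\ell$ has examples $(x_i^\ell,y_i^\ell)$, $i\le n_\ell$, and a weight vector $u_\ell\in\mathbb R^d$. Let $U=[u_1,\dots,u_m]$, and let $L\ge0$ be a convex loss. For a regularizer $H$, define

$$\mathrm{OPT}(H)=\inf_U\ \sum_{\ell=1}^m\frac1{n_\ell}\sum_{i=1}^{n_\ell}L(u_\ell^Tx_i^\ell,y_i^\ell)+H(U).$$

Fix $\alpha,\beta>0$ and $1\le h\le d$, and put $\eta=\beta/\alpha$ and $\kappa=1+1/\eta$. Once the shared subspace is minimized out, the iASO regularizer is

$$G_0(U)=\beta|U|^2+\alpha\sum_{i>h}\sigma_i(U)^2 .$$

The relaxation of Chen et al. (2009) is

$$G_2(U)=\eta(\alpha+\beta)\min_{M\in\mathcal M}\operatorname{tr}\big(U^T(\eta I+M)^{-1}U\big),\qquad \mathcal M=\{0\preceq M\preceq I:\operatorname{tr}M=h\}.$$

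The ridge regularizer $G_R(U)=\beta|U|^2$ decouples the tasks, and with the hinge loss it gives $m$ independent SVMs. Since $G_R\le G_2\le G_0\le\kappa G_R$, every instance satisfies

$$\mathrm{OPT}(G_R)\le\mathrm{OPT}(G_2)\le\mathrm{OPT}(G_0)\le\kappa\,\mathrm{OPT}(G_R).\tag{1}$$

**Definition 2.1.** A set has an *$(N,b)$-lift* if it is an affine image of an affine section of a product of $N$ PSD cones, each of order at most $b$. An *$(N,b)$-relaxation* is a convex function $H:\mathbb R^{d\times m}\to\mathbb R$ such that $H\le G_0$ and the epigraph of $H$ has an $(N,b)$-lift.

A relaxation may depend on $d,m,h,\alpha,\beta$, but not on the data. Linear programs have $b=1$. Convex quadratic and second-order cone programs can be written with $b=2$.

We use the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013) in the following form.

**Lemma 2.1.** *Let $\mathcal B\subset\mathbb R^D$ be bounded and have an $(N,b)$-lift, and let $w(Y)=\sup_{U\in\mathcal B}\langle U,Y\rangle$. Let $Z$ be a finitely supported random point of $\mathcal B$ with mean zero. Then there are measurable PSD-valued functions $f_i,g_i$ of order at most $b$ such that*

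$$w(Y)-\langle Z,Y\rangle=\sum_{i=1}^N\langle f_i(Z),g_i(Y)\rangle,\qquad \mathbb Ef_i(Z)=I,\qquad\sum_{i=1}^N\operatorname{tr}g_i(Y)=w(Y).$$

*Proof.* Pass to the smallest face of the cone that contains the affine section. This face is again a product of PSD cones, and the section is strictly feasible in it. Let $(f_i(Z))_i$ be a preimage of $Z$, and let $(g_i(Y))_i$ be an optimal dual solution of the program defining $w(Y)$. The latter can be selected semialgebraically, hence measurably. Strong duality gives the first identity.

Now restrict block $i$ to the range of $F_i=\mathbb Ef_i$. Replace $f_i$ by $F_i^{-1/2}f_iF_i^{-1/2}$ and $g_i$ by $F_i^{1/2}g_iF_i^{1/2}$. This gives the second identity, and averaging the first over $Z$ gives the third. ∎

## 3. A Formulation with Blocks of Order Proportional to h

In this section, we impose the semidefinite constraints only on $k$-dimensional sketches, where $k\ge2$.

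### 3.1. Sketched Constraints

Let $\mathcal D$ be the support of a distribution on $k\times d$ matrices $\Pi$ whose moments up to degree six are those of a standard Gaussian matrix. By Carathéodory's theorem, we may take $|\mathcal D|\le(kd+1)^6$.

Such a set can be found in polynomial time. Take six-wise independent entries that equal $0,\pm1,\pm2,\pm3$ with respective probabilities $70,45,9,1$ out of $180$ for each value. Then reduce the support by linear algebra.

Part (a) of the next lemma is an analogue of a bound of Blekherman et al. (2020) for matrices whose $k\times k$ principal submatrices are all PSD.

**Lemma 3.1.** *Let $B$ be symmetric, with $\Pi B\Pi^T\succeq0$ for all $\Pi\in\mathcal D$. Then $\operatorname{tr}B\ge0$, and*

*(a) $B\succeq-\frac{\operatorname{tr}B}{k+1}I$;*

*(b) for $1\le r\le d$, the $r$ largest eigenvalues of $B$ sum to at most $\big(1+\frac{3r}{k-1}\big)\operatorname{tr}B$.*

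*Proof.* All expectations below have degree at most six in $\Pi$, so we compute them for a Gaussian matrix. First, $k\operatorname{tr}B=\mathbb E\operatorname{tr}(\Pi B\Pi^T)\ge0$. For a unit vector $v$ and $x=\Pi^T\Pi v$, we have

$$0\le\mathbb E\,x^TBx=k(k+1)\,v^TBv+k\operatorname{tr}B,$$

which gives (a).

For (b), let $P$ be an orthogonal projection of rank $r$. Put $T=\Pi P\Pi^T$, $\nu=r+k+1$ and $Q=(I-T/\nu)^2$. The first three Wishart moments are

$$\mathbb E\operatorname{tr}T=kr,\qquad\mathbb E\operatorname{tr}T^2=kr\nu,\qquad\mathbb E\operatorname{tr}T^3=kr(\nu^2+rk+r+k+3).$$

By rotational invariance, $\mathbb E\,\Pi^TQ\Pi=(\mathbb E\operatorname{tr}Q)(I-P+\gamma P)$, where

$$\gamma=\frac{\mathbb E\operatorname{tr}(TQ)}{r\,\mathbb E\operatorname{tr}Q}=\frac{rk+r+k+3}{\nu(k+1)}\le\frac{r+2}{\nu}.$$

Since $\langle\Pi B\Pi^T,Q\rangle\ge0$ on $\mathcal D$, we obtain $(1-\gamma)\langle B,P\rangle\le\operatorname{tr}B$. Finally, $1/(1-\gamma)\le\nu/(k-1)\le1+3r/(k-1)$. ∎

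### 3.2. The Formulation

Define $H_k(U)$ as the optimal value of the following problem, in which $M$ is symmetric:

$$\begin{aligned}
\min_{M,\{q_\ell,t_\ell\}}\quad&\eta(\alpha+\beta)\sum_{\ell=1}^m\Big(\frac{|u_\ell-q_\ell|^2}{\eta}+t_\ell\Big)\\
\text{subject to}\quad&\operatorname{tr}M=h,\quad\Pi(M-M^2)\Pi^T\succeq0,\\
&\begin{pmatrix}\Pi M\Pi^T&\Pi q_\ell\\q_\ell^T\Pi^T&t_\ell\end{pmatrix}\succeq0\qquad(\Pi\in\mathcal D,\ \ell\le m).
\end{aligned}\tag{2}$$

**Theorem 3.1.** *The function $H_k$ is an $(N,k+1)$-relaxation with $N=O\big((m+d)(kd)^6\big)$, and*

$$H_k\le G_2\le\Big(1+\frac{4h}{\eta(k-1)}\Big)H_k .$$

*In particular, blocks of order $\lceil4h/(\eta\varepsilon)\rceil+2$ give $\mathrm{OPT}(G_2)\le(1+\varepsilon)\mathrm{OPT}(H_k)$ on every instance.*

*Proof.* The constraint involving $M^2$ holds exactly when $\Pi M\Pi^T=\sum_{j\le d}S_j$ for some $S_j\succeq(\Pi Me_j)(\Pi Me_j)^T$. By Schur complements, this takes $d$ blocks of order $k+1$. The bound on $N$ follows.

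Given $M\in\mathcal M$, put $z_\ell=(\eta I+M)^{-1}u_\ell$, $q_\ell=Mz_\ell$ and $t_\ell=z_\ell^TMz_\ell$. This point is feasible in Eq. (2) and shows that $H_k\le G_2$.

Conversely, take any feasible point, and let $s=h/(k-1)$. Lemma 3.1(a), applied to $M-M^2$ and to $t_\ell M-q_\ell q_\ell^T$, gives

$$M\preceq(1+s)I,\qquad q_\ell q_\ell^T\preceq t_\ell(M+sI).$$

Lemma 3.1(b), applied to $M$, shows that the positive part of $M-3sI$ has trace at most $h$. Its eigenvalues are at most one, so it is dominated by some $M'\in\mathcal M$. Thus $M+sI\preceq M'+4sI$. For every $z$, the Cauchy–Schwarz inequality now yields

$$\langle u_\ell,z\rangle^2\le\Big(\frac{|u_\ell-q_\ell|^2}{\eta}+t_\ell\Big)\Big(1+\frac{4s}{\eta}\Big)\,z^T(\eta I+M')z.$$

Take $z=(\eta I+M')^{-1}u_\ell$ and sum over $\ell$. ∎

## 4. An Invariance Principle for Lifts

In this section, we show that dual certificates for Gaussian matrices can be transferred to random matrices of rank at most $h$.

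Identify $\mathbb R^{d\times m}$ with $\mathbb R^D$, where $D=dm$, and let $Y$ be standard Gaussian in this space. Let $X_1,\dots,X_h$ be independent copies of $X=uv^T$, where $u$ and $v$ are independent uniform sign vectors. Then $X$ is symmetrically distributed and has identity covariance. Put $Z=h^{-1/2}\sum_sX_s$.

For a random element $V$ of a Hilbert space, write $\|V\|_q=(\mathbb E\|V\|^q)^{1/q}$. We use hypercontractivity (see O'Donnell, 2014): if $V$ is a polynomial of degree $j$ in independent signs or Gaussians, then $\|V\|_q\le(q-1)^{j/2}\|V\|_2$ for $q\ge2$.

### 4.1. The Transfer Operator

Fix $0<\delta\le1/2$ and $\lambda\ge2$, and set

$$\rho=1-\delta,\qquad\theta=\rho/\sqrt h,\qquad J=\lceil10\lambda/\delta\rceil,\qquad R=4e\sqrt{J/\delta},\qquad\tau=e^{-\lambda}.$$

For a square-integrable function $g$, let $a_j=\mathbb E[g(Y)\mathrm{He}_j(Y)]$, where $\mathrm{He}_j$ is the $j$th Hermite tensor. Parseval's identity reads $\sum_j|a_j|^2/j!=\mathbb Eg(Y)^2$. Define

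$$p_g(x)=\sum_{j\le J}\frac{\langle a_j,x^{\otimes j}\rangle}{j!},\qquad\mathcal Tg=\Big[\prod_{s=1}^h(1+\theta\,\partial_{X_s})\,p_g\Big](0),$$

where $\partial_X$ is the derivative in direction $X$. For fixed $X_1,\dots,X_h$, the map $\mathcal T$ is a linear functional. We apply it entrywise to vectors and matrices.

The terms in the expansion of the product are orthogonal, so

$$\mathbb E(\mathcal Tg)^2=\sum_{j\le J}\binom hj\theta^{2j}|a_j|^2\le\mathbb Eg(Y)^2.\tag{3}$$

Moreover, $\mathcal T$ sends the identity function $Y$ to $\rho Z$.

### 4.2. Preservation of Positivity

The functional $\mathcal T$ need not be positive. We show that, on any fixed bounded nonnegative function, it is almost nonnegative with overwhelming probability.

Equip the polynomials of degree at most $J$ with the Hilbert norm

$$\|p\|^2=\sum_{l\le J}R^{-2l}|\nabla^lp(0)|^2.$$

Differentiation is bounded in this norm, independently of $D$:

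$$\sum_{i_1,\dots,i_j}\|\partial_{i_1}\cdots\partial_{i_j}p\|^2\le R^{2j}\|p\|^2.\tag{4}$$

For $p\ne0$, let $\psi(p)=p(0)/\|p\|\in[-1,1]$ and $\Phi(p)=e^{-\lambda\psi(p)}$. We compare the operators

$$A_X=1+\theta\partial_X,\qquad B_Y=e^{\theta\partial_Y-\theta^2\Delta/2}=\sum_{j\ge0}\frac{\theta^j}{j!}\langle\mathrm{He}_j(Y),\nabla^j\rangle,$$

where $\Delta$ is the Laplacian. All these operators commute, and they are invertible on polynomials.

**Lemma 4.1.** *If $\lambda\theta R\le c$, then every $p\ne0$ satisfies*

$$\mathbb E\Phi(A_Xp)\le\big(1+C(\lambda\theta R)^4\big)\,\mathbb E\Phi(B_Yp).$$

*Proof.* By homogeneity, assume $\|p\|=1$, and put $a=\theta R$. Write either image of $p$ as $p+V$ with $V=V_1+V_2$, where $V_1$ is the part linear in $X$ or $Y$.

For $A_X$, we have $V_2=0$, and $\|V\|_q\le aq$ by Eq. (4) and hypercontractivity. For $B_Y$, the term of degree $j$ has $q$-norm at most $(a\sqrt q)^j$. Hence $\|V\|_q\le2a\sqrt q$ and $\|V_2\|_q\le2a^2q$ whenever $a\sqrt q\le1/2$.

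In both cases, $v=\min(\|V\|,1)$ satisfies $\|v\|_q\le2aq$ for all $q\ge2$. Expanding the exponential and using $\lambda a\le c$ gives $\mathbb Ee^{4\lambda v}\le2$.

We have $|\psi(p+V)-\psi(p)|\le2v$. Within distance $1/2$ of $p$, the $j$th derivative of $\Phi$ has norm at most $C\lambda^j\Phi$ for $j\le4$. Therefore

$$\Big|\Phi(p+V)-\sum_{j=0}^3\frac{\Phi^{(j)}(p)[V^{\otimes j}]}{j!}\Big|\le C\lambda^4\|V\|^4e^{2\lambda v}\,\Phi(p).$$

This is Taylor's theorem when $\|V\|\le1/2$. Otherwise it follows by bounding each term separately. By Cauchy–Schwarz, the right side has expectation at most $C(\lambda a)^4\Phi(p)$.

It remains to take expectations in the Taylor polynomial.

- The linear term vanishes, because $\mathbb EV=0$.
- The quadratic term in $V_1$ is the same in both cases, because $X$ and $Y$ have the same covariance.
- The mixed quadratic term vanishes, by orthogonality of Hermite degrees.
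- The cubic term in $V_1$ vanishes, by symmetry.
- All other nonconstant terms contain $V_2$ and total at most $C\lambda^3a^4\Phi(p)$.

Thus the two expectations differ by at most $C(\lambda a)^4\Phi(p)$. Each also equals $(1+O((\lambda a)^2))\Phi(p)$, which is at least $\Phi(p)/2$. ∎

**Lemma 4.2.** *Let $0\le g\le1$, and let $Y_1,\dots,Y_h$ be independent copies of $Y$. Then $\tilde p=B_{Y_1}\cdots B_{Y_h}(p_g+\tau)$ satisfies $\mathbb E\Phi(\tilde p)\le2e^{-\lambda/2}$.*

*Proof.* The product of the operators is $e^{\rho\partial_Y-\rho^2\Delta/2}$, with $Y=h^{-1/2}\sum_sY_s$. Hence

$$\nabla^l(\tilde p-\tau)(0)=\sum_{j=l}^J\frac{\rho^{j-l}}{(j-l)!}\langle a_j,\mathrm{He}_{j-l}(Y)\rangle,$$

where the bracket contracts $j-l$ indices. Let $\varphi(x)=\mathbb E\,g(x+\sqrt{1-\rho^2}\,Y')$, with $Y'$ standard Gaussian. By Mehler's formula, the same series summed over all $j\ge l$ equals $\nabla^l\varphi(\rho Y)$.

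Let $p^*$ be the Taylor polynomial of degree $J$ of $x\mapsto\varphi(\rho Y+x)+\tau$. Using $l!\le J^l$, we find

$$\mathbb E\|\tilde p-p^*\|^2=\sum_{j>J}\frac{|a_j|^2}{j!}\sum_{l\le J}\binom jl\frac{l!}{R^{2l}}\rho^{2(j-l)}\le\Big(\rho^2+\frac J{R^2}\Big)^J\le e^{-5\lambda}.\tag{5}$$

Next we bound the derivatives of $\varphi$ pointwise. Let $1\le l\le J$ and $q=1+J/l$. Gaussian integration by parts, Hölder's inequality and hypercontractivity give

$$|\nabla^l\varphi|\le(1-\rho^2)^{-l/2}\sqrt{l!}\,(q-1)^{l/2}\varphi^{1-1/q}\le(J/\delta)^{l/2}\varphi^{1-1/q}.$$

Also $\varphi^{1-1/q}\le e^{J/q}(\varphi+e^{-J})\le e^l(\varphi+\tau)$. Thus $|\nabla^l\varphi|\le(R/4)^l(\varphi+\tau)$, and consequently

$$p^*(0)\ge\tau,\qquad\|p^*\|\le\sqrt{16/15}\;p^*(0).$$

It follows that $\psi(\tilde p)\ge1/2$ whenever $\|\tilde p-p^*\|\le\tau/4$. By Eq. (5), this event fails with probability at most $16e^{-3\lambda}$. Since $\Phi\le e^\lambda$, we conclude that $\mathbb E\Phi(\tilde p)\le e^{-\lambda/2}+16e^{-2\lambda}\le2e^{-\lambda/2}$. ∎

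The two lemmas combine to give the invariance principle.

**Theorem 4.1.** *If $h\ge C\lambda^5/\delta^4$, then every measurable $g:\mathbb R^D\to[0,1]$ satisfies*

$$\Pr\big(\mathcal Tg<-e^{-\lambda}\big)\le2e^{-\lambda/4}.$$

*Proof.* Since $R\le C\sqrt\lambda/\delta$, the hypothesis gives $\lambda\theta R\le c$ and $Ch(\lambda\theta R)^4\le\lambda/4$. Replace the operators $A_{X_s}$ by $B_{Y_s}$ one at a time. They commute, so Lemma 4.1 applies at each step after conditioning on the other operators. With Lemma 4.2, this yields

$$\mathbb E\Phi\big(A_{X_1}\cdots A_{X_h}(p_g+\tau)\big)\le e^{\lambda/4}\cdot2e^{-\lambda/2}.$$

The polynomial on the left takes the value $\mathcal Tg+\tau$ at the origin. If this value is negative, then $\Phi>1$. Markov's inequality finishes the proof. ∎

### 4.3. Width of a Lift Containing the Low-Rank Matrices

**Theorem 4.2.** *Let $\min(d,m)\ge h$ and $0<\delta\le1/2$. Let $\mathcal B$ be a subset of the Frobenius unit ball that contains every matrix of rank at most $h$ in that ball. If $\mathcal B$ has an $(N,b)$-lift and*

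$$h\ge C\delta^{-4}\big(b\log(Nb/\delta)\big)^5,$$

*then $\mathbb E\sup_{U\in\mathcal B}\langle U,Y\rangle\ge(1-\delta)\sqrt{dm}$.*

For comparison, the whole ball has width at most $\sqrt{dm}$. The convex hull of the low-rank matrices has width at most $\sqrt h(\sqrt d+\sqrt m)$.

*Proof.* It suffices to obtain the factor $1-C\delta$ and then rescale $\delta$.

*Factorization.* The variable $|Z|^2$ has mean $D$ and variance at most $2D$. Put $s=(1+\delta)\sqrt D$. Since $D\ge h^2$, the event $|Z|\le s$ fails with probability at most $\delta$. Conditionally on this event, $Z/s$ is a point of $\mathcal B$ with mean zero. Lemma 2.1 gives

$$w(Y)-\langle Z,Y\rangle/s=\sum_i\langle f_i(Z),g_i(Y)\rangle.\tag{6}$$

Let $\chi$ be the indicator of $|Y|^2\le2D$. As $w(Y)\le|Y|$, the functions $\bar g_i=\chi g_i/\sqrt{2D}$ satisfy $0\preceq\bar g_i\preceq I$.

*Positivity of the blocks.* Put $\Lambda=Nb/\delta$ and $\lambda=Cb\log\Lambda$. By Eq. (3) and Markov's inequality, $|\mathcal T\bar g_i|\le\Lambda$ for all $i$, except with probability $\delta/2$.

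In each block, choose a $\Lambda^{-2}$-net of the unit sphere with at most $(3\Lambda^2)^b$ points. Apply Theorem 4.1 to $z^T\bar g_iz$ for every block $i$ and every net point $z$. The total failure probability is at most $2N(3\Lambda^2)^be^{-\lambda/4}\le\delta/2$. Outside these two exceptional events,

$$\mathcal T\bar g_i\succeq-(e^{-\lambda}+2/\Lambda)I\succeq-(3/\Lambda)I\qquad\text{for all }i.\tag{7}$$

Let $\mathcal E$ be the event that Eq. (7) holds and $|Z|\le s$. Then $\Pr(\mathcal E)\ge1-2\delta$.

*Transfer.* Multiply Eq. (6) by $\chi$ and apply $\mathcal T$, using the same $X_1,\dots,X_h$ that define $Z$. On $\mathcal E$, we obtain

$$\mathcal T(\chi w)-\frac{\rho|Z|^2}{s}+\big|\mathcal T\big((1-\chi)Y\big)\big|\ge-\frac{3\sqrt{2D}}{\Lambda}\sum_i\operatorname{tr}f_i(Z).$$

We integrate over $\mathcal E$ and bound the four terms in order.

- The function $w$ is 1-Lipschitz, so $\operatorname{Var}w\le1$. By Eq. (3), the first term contributes at most $\mathbb Ew+1$.
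- We have $\mathbb E[|Z|^2\mathbf 1_{\mathcal E}]\ge(1-2\delta)D-\sqrt{2D}$.
- We have $\mathbb E[(1-\chi)|Y|^2]\le2\,\mathbb E(|Y|^2-D)^2/D=4$. By Eq. (3), the third term contributes at most $2$.
- The normalization of the $f_i$ bounds the integral of the right side below by $-3\delta\sqrt{2D}$.

Together these give $\mathbb Ew\ge(1-C\delta)\sqrt D-C$. Since $\sqrt D\ge h\ge1/\delta$, the additive constant is absorbed. ∎

## 5. A Sharp Lower Bound for Relaxations of iASO

In this section, we apply Theorem 4.2 to a simple random learning problem. The loss is the hinge loss. Task $\ell$ has a single example $x_\ell$, with label $1$. The examples are independent and uniform on the sphere of radius $r$, where $r^2\ge2(\alpha+\beta)$. A one-dimensional minimization shows that $\mathrm{OPT}(G_R)=\beta m/r^2$.

**Theorem 5.1.** *Let $0<\delta\le1/2$, and let $H$ be an $(N,b)$-relaxation. Suppose that*

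$$\min(d,m)\ge\frac{C\kappa h}{\delta},\qquad h\ge C\Big(\frac\kappa\delta\Big)^8\Big(b\log\frac{Nb\kappa}{\delta}\Big)^5.$$

*Then, with probability at least $0.9$ over the examples,*

$$\mathrm{OPT}(H)\le(1+\delta)\,\mathrm{OPT}(G_R)\qquad\text{and}\qquad\mathrm{OPT}(G_2)\ge(1-\delta)\,\kappa\,\mathrm{OPT}(G_R).$$

*Proof.* Generate the examples by rescaling the columns of a Gaussian matrix $Y$, and let $W=[x_1,\dots,x_m]/(r\sqrt m)$. Then $|W|=1$ and $\mathbb E|W-Y/\sqrt D|^2\le2/d$.

*The first inequality.* Put $\mu=\sqrt m/r$, so that $U=\mu W$ has zero loss. Consider

$$\mathcal B=\{V:\ |V|\le1,\ H(\mu V)\le\beta\mu^2\}.$$

Since $H\le G_0$, this set contains every matrix of rank at most $h$ in the unit ball. The norm constraint adds $D$ blocks of order two. Also $D\le Nb^2$, because the epigraph of $H$ is full-dimensional. So $\mathcal B$ has a $(2Nb^2,2b)$-lift, and Theorem 4.2 applies with accuracy $\delta_0=(c\delta/\kappa)^2$. Hence

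$$\mathbb E\operatorname{dist}(Y/\sqrt D,\mathcal B)^2\le2-\frac2{\sqrt D}\,\mathbb E\sup_{V\in\mathcal B}\langle V,Y\rangle\le2\delta_0.$$

Let $\xi=\delta/(4\kappa)$. By Markov's inequality, with probability at least $0.95$ there is $V\in\mathcal B$ with $|W-V|\le\xi$. Write $W=(1-\xi)V+\xi V'$, so that $|V'|\le2$. Convexity and the bound $H\le\kappa G_R$ give

$$\mathrm{OPT}(H)\le H(\mu W)\le(1-\xi)\beta\mu^2+4\xi\kappa\beta\mu^2\le(1+\delta)\beta\mu^2.$$

*The second inequality.* Put $\omega=(\alpha+\beta)/r^2\le1/2$. The hinge loss satisfies $(1-z)_+\ge2\omega(1-z)$. Substitute this bound and minimize the resulting quadratic in $U$. For every $M\in\mathcal M$, the objective is then at least

$$2\omega m-\frac{\omega^2}{\eta(\alpha+\beta)}\sum_\ell x_\ell^T(\eta I+M)x_\ell\ \ge\ \omega m\Big(1-\frac{h\,\sigma_1(W)^2}{\eta}\Big).$$

The standard bound $\mathbb E\sigma_1(Y)\le\sqrt d+\sqrt m$ gives $\mathbb E\sigma_1(W)\le4/\sqrt{\min(d,m)}$. Thus $h\sigma_1(W)^2/\eta\le\delta$ with probability at least $0.95$. Finally, $\omega m=\kappa\,\mathrm{OPT}(G_R)$. ∎

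By Eq. (1), independent SVMs always attain the factor $\kappa=1+1/\eta$. So the constant in Theorem 5.1 is sharp, and any fixed improvement on it requires large blocks or very many of them.

**Corollary 5.1.** *Fix $\eta>0$ and $0<\varepsilon<1/\eta$. There is $c_0>0$, depending only on $\eta$ and $\varepsilon$, with the following property. Suppose that $\min(d,m)\ge h/c_0$, and that an $(N,b)$-relaxation $H$ satisfies $\mathrm{OPT}(G_2)\le(1+\varepsilon)\mathrm{OPT}(H)$ on all hinge-loss instances. Then*

$$b\log(2Nb)\ge c_0\,h^{1/5}.$$

*In particular, a linear, convex quadratic or second-order cone relaxation with this guarantee has size $\exp(\Omega(h^{1/5}))$.*

*Proof.* Choose $\delta$ so that $(1+\varepsilon)(1+\delta)<(1-\delta)\kappa$. If the conclusion failed for a sufficiently small $c_0$, Theorem 5.1 would give an instance that violates the guarantee. ∎

## 6. Conclusion and Future Work

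We have bounded the block order needed in data-independent conic relaxations of iASO. For fixed $\eta$ and accuracy, polynomially many blocks of order $O(h)$ suffice, in place of the original order $d+1$. When $\min(d,m)\gg h$ and $b\log(2Nb)\ll h^{1/5}$, no relaxation improves asymptotically on the worst-case guarantee of independent SVMs.

These results concern optimal values of formulations. They do not bound test error, and they do not restrict methods that adapt their constraints to the data, such as the alternating algorithm of Chen et al. (2009). The number of blocks in Theorem 3.1 is polynomial but too large for practical use.

The approximation factor in our lower bound is exact, but we have not determined the exponent of $h$. The proof handles a PSD block through a net, which ignores much of its matrix structure. A matrix version of Theorem 4.1 might raise the exponent from $1/5$ toward $1$.
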